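# Discovering Causal Models with Few Edges: Sparsification, Convergence Rates, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting a causal graph with feedback cycles and latent confounders to the results of conditional independence tests. Eberhardt, Kaynar, and Siddiq (2024) give an algorithm that minimizes the weight of violated tests at termination, with no bound on its progress before then. We strengthen this guarantee with a convergence rate that is nearly optimal. The key is that every such graph on $n$ nodes has a subgraph with $O(n\log(n/\varepsilon))$ edges that preserves all but an $\varepsilon$ fraction of its d-separation relations. For $\log n\le t\le n$, this yields a normalized optimality gap of $2^{-t}$ in time $2^{O(nt\log(2n/t))}$, without assumptions on the true graph or the test errors. Under the Exponential Time Hypothesis, time $2^{\Omega(nt)}$ is necessary once $t\ge 50\log n$, so exact minimization takes time $2^{\Theta(n^2)}$. Under the same hypothesis, returning a Markov equivalent graph takes time $2^{\Omega(n^2/\log n)}$ even when every test is correct.

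**Keywords:** causal discovery • networks-graphs: theory • approximation algorithms • computational complexity

## 1. Introduction

When experiments are unavailable, causal structure has to be inferred from observational data, often through tests of conditional independence. Finite samples produce test results that contradict one another. A natural response is to search for the graph that violates the smallest total weight of tests. This search is especially demanding when both feedback and unmeasured confounding are allowed.

Eberhardt, Kaynar, and Siddiq (2024), hereafter EKS, address this general case with an algorithm called EdgeGen. Their main result (their Theorem 1) states that its final graph minimizes the loss, and is Markov equivalent to the true graph if all tests are correct. EdgeGen is motivated by the hope that few edges will suffice, but the theorem does not establish this. If no graph satisfies all tests, the algorithm terminates only after solving its integer program over all edges and paths. In their experiments with conflicting tests it is stopped at a time limit, where the theorem does not apply.

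Our main contribution is to prove that few edges always suffice for a near-optimal fit, and to determine the resulting trade-off between time and accuracy up to a logarithmic factor in the exponent. We give an algorithm that retains both guarantees of EKS and certifies an optimality gap that halves in every round. The table summarizes the results for unit weights. The gap is measured as a fraction of all tests, and the lower bounds assume the Exponential Time Hypothesis (ETH).

| Goal | Time sufficient | Time necessary |
|---|---|---|
| Gap $n^{-a}$, fixed $a\ge 50$ | $2^{O(n\log^2 n)}$ | $2^{\Omega(n\log n)}$ |
| Gap $2^{-t}$, $50\log n\le t\le n$ | $2^{O(nt\log(2n/t))}$ | $2^{\Omega(nt)}$ |
| Exact minimizer | $2^{O(n^2)}$ | $2^{\Omega(n^2)}$ |
| Markov equivalent graph, correct tests | $2^{O(n^2)}$ | $2^{\Omega(n^2/\log n)}$ |

We also show that any fixed gap can be reached from $O(n\log^2 n)$ randomly chosen tests, whereas the guarantee of EKS uses all $\binom n2 2^{n-2}$.

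Section 2 introduces the problem and earlier work. Section 3 presents the sparsification result, Section 4 the algorithm, and Section 5 the lower bounds. Section 6 closes with open questions. Proofs are in the electronic companion.

## 2. Causal Graphical Models

### 2.1. Graphs with Cycles and Latent Confounding

A *directed mixed graph* (DMG) on a set $V$ of $n\ge3$ nodes may contain any subset of the edges $i\to j$, $i\leftarrow j$, and $i\leftrightarrow j$ for each pair of distinct nodes. There are thus $3\binom n2$ possible edges. Subgraphs retain all nodes. We write $\mathrm{An}(C)$ for the set of ancestors of nodes in $C$, including $C$ itself. An interior node of a path is a *collider* if both of its edges on the path have an arrowhead at it, and a *noncollider* otherwise.

**Definition 1 (d-Separation).** Nodes $i,j\notin C$ are *d-connected* given $C$ if some path between them has all colliders in $\mathrm{An}(C)$ and all noncolliders outside $C$. Otherwise they are *d-separated*. Graphs with the same d-separations are *Markov equivalent*, written $\mathcal G\sim\mathcal G'$.

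### 2.2. The Discovery Problem

A *test* $(i,j\mid C)$ consists of an unordered pair of distinct nodes and a set $C\subseteq V\setminus\{i,j\}$. There are $N=\binom n22^{n-2}$ tests. The input labels each test *independent* or *dependent* and gives it a positive weight. A graph *violates* a test if it has a d-connection where the label is independent, or a d-separation where the label is dependent.

As in EKS, the loss $L(\mathcal G)$ is the total weight of the violated tests. We write

$$L^*=\min_{\mathcal G}L(\mathcal G),\qquad W=N\omega_{\max},$$

where the minimum is over all DMGs and $\omega_{\max}$ is the largest weight. Under unit weights, $L(\mathcal G)/W$ is the fraction of violated tests. Logarithms are to base 2, and arithmetic on weights has unit cost.

The following condition combines the oracle, Markov, and faithfulness assumptions of EKS. It is in force only where stated.

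**Assumption 1 (Complete Oracle).** The tests labeled independent are exactly the d-separations of some DMG $\mathcal G_T$.

### 2.3. Constraint-Based Causal Discovery

Classical methods presume correct tests. They include PC and FCI (Spirtes et al. 2000) and the algorithm of Richardson (1996) for cyclic graphs without confounding. Later extensions cover cyclic graphs under $\sigma$-separation (Mooij and Claassen 2020) and essentially separable graphs (Meek and Sadeghi 2026).

The closest work to ours searches over all DMGs, using logical solvers (Hyttinen et al. 2013, 2014), branch-and-bound (Rantanen et al. 2020), or integer programming (EKS). Kook and Mogensen (2026) improve on the formulation of EKS with an exact integer program whose number of variables is linear in the number of tests. To our knowledge, none of these methods is known to approximate the optimum in time $2^{o(n^2)}$.

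For acyclic graphs without confounding, Harviainen et al. (2026) handle $k$ wrong tests in time $n^{2k+O(1)}2^{n(k+O(1))}$. This is $2^{o(n^2)}$ only if $k=o(n)$, whereas we allow any number of errors. On the negative side, NP-hardness results such as that of Chickering et al. (2004) leave room for algorithms running in time $2^{O(n)}$, which is polynomial in $N$. Our lower bounds exclude this for DMGs.

Several of our tools come from other areas. The sparse subgraph is built greedily, as for graph spanners (Althöfer et al. 1993). Sampling nodes to obtain subgraphs that tolerate node failures appears in Dinitz and Krauthgamer (2011). Splitting a node sample into layers and counting components appears in Censor-Hillel et al. (2014). Embedding constraints in a routing network is familiar from Polishchuk and Spielman (1994).

## 3. Sparse Models for Causal Discovery

### 3.1. Ports and Bypasses

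Ancestral relations cannot be preserved by a sparse subgraph: if all edges point from one half of the nodes to the other, every edge is needed. d-Connection is more flexible. For example, the edge $u\to v$ can be replaced in a connecting walk by $u\to k\leftarrow l\to v$ whenever $k\in C$ and $l\notin C$. The next two definitions express such replacements as undirected connectivity.

**Definition 2 (Ports).** Each node $v$ has a *head port* $v^+$ and a *tail port* $v^-$. The *port graph* of a DMG is the undirected graph with an edge $u^-v^+$ for each $u\to v$ and an edge $u^+v^+$ for each $u\leftrightarrow v$. The ports that are *open* given $C$ form the set
$$R(C)=\{v^+:v\in C\}\cup\{v^-:v\notin C\}.$$

**Definition 3 (Bypass).** Let $R$ be a set of ports. A *bypass* of an edge $e$ in $\mathcal H$ through $R$ is a path in the port graph of $\mathcal H$ that joins the two ports of $e$ and has all interior ports in $R$. An edge of $\mathcal H$ is its own bypass.

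**Lemma 1.** *Let $\mathcal H$ be a subgraph of $\mathcal G$. If every edge of $\mathcal G$ has a bypass in $\mathcal H$ through $R(C)$, then $\mathcal G$ and $\mathcal H$ have the same d-separations given $C$.*

### 3.2. Approximation Guarantee

One sparse subgraph can supply bypasses for almost every conditioning set.

**Proposition 1 (Sparsification).** *Let $0<p\le 1/2$ and let $r\ge1$ be an integer. Every DMG $\mathcal G$ has a subgraph $\mathcal H$ with at most $4nr/p$ edges and the following property. If $C$ contains each node independently with probability $\theta\in[p,1-p]$, then $\mathcal G$ and $\mathcal H$ have the same d-separations given $C$ with probability at least $1-3\binom n22^{-r}$.*

*In particular, $\mathcal G$ has a subgraph with at most $8nr$ edges that disagrees with it on at most $6n^22^{-r}N$ tests.*

Thus $O(n\log(n/\varepsilon))$ edges preserve all but an $\varepsilon$ fraction of the tests. For $2^{-n/4}\le\varepsilon\le n^{-3}$ this number is optimal up to a constant factor, even if the approximating graph need not be a subgraph.

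**Proposition 2.** *Let $n$ be even and let $1\le d\le n/4$ be an integer. Some DMG disagrees on at least $2^{-d}N/n^2$ tests with every DMG that has at most $nd/20$ edges.*

## 4. Edge Budget Algorithm

### 4.1. Algorithm Summary and Main Result

EdgeGen enlarges a set of candidate edges. Proposition 1 suggests enlarging a budget on the number of selected edges instead. Let $\mathcal S_r$ be the set of DMGs with at most $8nr$ edges, and let $\Delta_r=6n^22^{-r}W$.

**Algorithm 1 (EdgeBudget).** For $r=1,2,\dots$:

1. Find $\mathcal G_r\in\operatorname{argmin}_{\mathcal G\in\mathcal S_r}L(\mathcal G)$ by enumeration.
2. Report $\mathcal G_r$ and the lower bound $L(\mathcal G_r)-\Delta_r$.
3. If $L(\mathcal G_r)=0$ or $8nr\ge3\binom n2$, return $\mathcal G^*=\mathcal G_r$.

**Theorem 1.** *The following hold for all labels and positive weights.*

*(i) EdgeBudget terminates in time $2^{O(n^2)}$ with $L(\mathcal G^*)=L^*$. Under Assumption 1, $\mathcal G^*\sim\mathcal G_T$.*

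*(ii) In every round, $L(\mathcal G_r)\le L^*+\Delta_r$. For each integer $t$ with $\log n\le t\le n$, a graph of loss at most $L^*+2^{-t}W$ is reported within time $2^{O(nt\log(2n/t))}$.*

*(iii) Suppose $L^*=\eta W>0$, and let $0<\delta\le1$. Within time $2^{O(n\log n\,\log(n/(\delta\eta)))}$, the algorithm reports a graph and certifies that its loss is at most $(1+\delta)L^*$. It does not need to know $\eta$.*

*(iv) Let $0<\varepsilon<1$ and $r=\lceil\log(12n^2/\varepsilon)\rceil$. If step 1 is run on a uniform random sample of $O(\varepsilon^{-2}n\log n\,\log(n/\varepsilon))$ tests, then with probability at least $1-2^{-n}$ its output has loss at most $L^*+\varepsilon W$ over all tests.*

Part (i) recovers the guarantee of EKS and is immediate from the stopping rule. The improvement lies in parts (ii)–(iv), which compare the output with the best of *all* DMGs, however dense. When $\delta$ and $\eta$ are at least inverse polynomial in $n$, part (iii) gives a $(1+\delta)$-approximation in time $N^{O((\log\log N)^2)}$. Section 5 shows that exact minimization needs time $N^{\Omega(\log N)}$ under ETH.

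### 4.2. Extensions

**Remark 1.** Proposition 1 only deletes edges. Theorem 1 therefore holds within any nonempty class of graphs that is closed under edge deletion and recognizable in time $2^{O(n)}$, with $L^*$ and $\mathcal G_T$ taken in that class. Examples are acyclic graphs, graphs without confounding, and graphs satisfying the exclusion condition in the instrument test of EKS.

**Remark 2.** Suppose only tests with $|C|=k$ are used, where $1\le k\le n/2$. For $p=\theta=k/n$, the event $|C|=k$ has probability at least $1/(n+1)$. Proposition 1 then shows that $O((n^2/k)\log(n/\varepsilon))$ edges preserve all but an $\varepsilon$ fraction of these tests.

## 5. Computational Limits

ETH asserts that for some $\gamma>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\gamma m})$ (Impagliazzo et al. 2001). The results below concern deterministic algorithms that receive all $N$ labels with unit weights.

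### 5.1. Conflicted Setting

Call an integer function $t=t(n)$ *regular* if it is computable in time polynomial in $n$ and, for all large $n$, satisfies $50\log n\le t(n)\le n$ and $t(n+1)\le2t(n)$.

**Theorem 2.** *Assume ETH. There is a $\gamma>0$ such that, for every regular $t$, no algorithm running in time $O(2^{\gamma nt})$ always returns a DMG of loss at most $L^*+2^{-t}N$. In particular, no algorithm minimizes $L$ in time $O(2^{\gamma n^2})$.*

The exponent in Theorem 1(ii) is therefore optimal up to the factor $\log(2n/t)$, and up to a constant when $t=\Theta(n)$.

### 5.2. Conflict-Free Setting

For directed acyclic graphs, the PC algorithm turns correct tests into an equivalent graph in time $2^{O(n)}$. With both cycles and confounding, correct tests help much less.

**Theorem 3.** *Assume ETH. There is a $\gamma>0$ such that no algorithm running in time $O(2^{\gamma n^2/\log n})$ returns a DMG $\mathcal G\sim\mathcal G_T$ on every input satisfying Assumption 1.*

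An algorithm with any finite approximation ratio must attain loss zero on these inputs. Hence the dependence on $\eta$ in Theorem 1(iii) cannot be removed.

### 5.3. Discussion

The results are asymptotic, and we do not claim that enumeration competes with integer programming solvers at current problem sizes. A small loss also does not imply that individual edges are correct.

The gap is scaled by $W$. If the largest weight is $\kappa$ times the average, scaling by the total weight instead costs $\lceil\log\kappa\rceil$ further rounds. This is minor for polynomial $\kappa$, but it removes the gain when almost all weight lies on conditioning sets of bounded size. Finally, Theorem 3 concerns algorithms that output a DMG, as EdgeGen does. It does not apply to other descriptions of an equivalence class.

## 6. Conclusion

Nearly all d-separation relations of any causal graph are reproduced by a subgraph with a nearly linear number of edges. This turns the terminal guarantee of EKS into a convergence rate that is close to the best possible under ETH. Two logarithmic gaps in the exponent remain open: the factor $\log(2n/t)$ in the conflicted setting and the factor $\log n$ in the conflict-free setting. It is also open whether a fixed gap can be reached in time $2^{O(n)}$.

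---

# Electronic Companion

## EC.1. Formalization of Walks

A walk may repeat nodes and edges, and each interior occurrence of a node is classified separately as a collider or noncollider. The following equivalence is standard (see, e.g., Koster 2002 and Lemma EC.1 of EKS). We include a proof that covers cycles.

**Lemma EC.1.** *For distinct $i,j\notin C$, the following are equivalent.*

*(a) $i$ and $j$ are d-connected given $C$.*

*(b) Some walk from $i$ to $j$ has all noncolliders outside $C$ and all colliders in $C$.*

*(c) Some walk from $i$ to $j$ has all noncolliders outside $C$ and all colliders in $\mathrm{An}(C\cup\{i,j\})$.*

*Proof.* Clearly (a) implies (c).

Given (c), take a collider $k\notin C$ and a shortest directed path from $k$ to $C\cup\{i,j\}$. If this path ends in $C$, insert a round trip along it. If it ends at $j$, substitute it for the part of the walk after $k$, and proceed symmetrically if it ends at $i$. Each operation keeps noncolliders outside $C$ and reduces the number of colliders outside $C$. Repeating gives (b).

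Given (b), take a shortest walk with noncolliders outside $C$ and colliders in $\mathrm{An}(C)$. It does not revisit its endpoints. Suppose an interior node $k$ occurs twice, and delete the segment between the occurrences. If $k$ becomes a noncollider, one of the two occurrences was a noncollider, so $k\notin C$. If $k$ becomes a collider, then either its first occurrence was a collider, or the deleted segment leads from $k$ along directed edges to a collider, reached no later than the second occurrence. In both cases $k\in\mathrm{An}(C)$. This contradicts minimality, so the walk is a path. □

We also use that every node on a d-connecting path lies in $\mathrm{An}(C\cup\{i,j\})$, because it is an ancestor of a collider or an endpoint.

## EC.2. Results Used from the Literature

**Fact 1** (Joag-Dev and Proschan 1983, Dubhashi and Ranjan 1998). Consider independent families of 0–1 random variables, with at most one variable in each family equal to 1. Together they are negatively associated. In particular, $\mathbb E\prod_\ell f_\ell\le\prod_\ell\mathbb Ef_\ell$ for nonnegative, nonincreasing functions $f_\ell$ of disjoint sets of these variables.

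For a positive definite matrix $\Sigma$, let $\Sigma_{AB\cdot C}=\Sigma_{AB}-\Sigma_{AC}\Sigma_{CC}^{-1}\Sigma_{CB}$. Schur complements can be taken in stages, so for $Y$ disjoint from $C\cup\{i,j\}$,

$$\Sigma_{iY\cdot C}=0\quad\Longrightarrow\quad\Sigma_{ij\cdot C\cup Y}=\Sigma_{ij\cdot C}.\tag{EC.1}$$

**Fact 2** (Spirtes et al. 1998). For every DMG there is a positive definite $\Sigma$ such that $\Sigma_{ij\cdot C}=0$ exactly when $i$ and $j$ are d-separated given $C$.

The cited paper shows that in the linear model of the graph, a partial covariance vanishes for all parameters if and only if the d-separation holds. Partial covariances are rational in the parameters, so generic parameters give Fact 2.

**Fact 3** (Impagliazzo et al. 2001; see Cygan et al. 2017). Under ETH there is a $\gamma_0>0$ such that 3-colorability of graphs with $M$ vertices and maximum degree 4 cannot be decided in time $O(2^{\gamma_0M})$.

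**Fact 4** (Beneš 1965, Waksman 1968). Every permutation of $\{0,1\}^k$ can be factored, in time $2^{O(k)}$, as $\pi_{2k-1}\circ\dots\circ\pi_1$, where each $\pi_\ell$ is a permutation that changes no coordinate other than $j_\ell=\min(\ell,2k-\ell)$.

## EC.3. Proofs for Sections 3 and 4

**Proof of Lemma 1.** We use condition (b) of Lemma EC.1. Any such walk in $\mathcal H$ is also one in $\mathcal G$. Conversely, take such a walk in $\mathcal G$ and replace each edge by its bypass, read as a walk in $\mathcal H$. A bypass has the same marks at its two ends as the edge it replaces, so the original occurrences keep their collider status. An interior port $v^+$ contributes a collider $v\in C$, and an interior port $v^-$ contributes a noncollider $v\notin C$. The new walk therefore satisfies (b). □

**Proof of Proposition 1.** We first secure bypasses with probability $1/2$ in a thin random set of ports, and then place $r$ such sets inside $R(C)$.

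*Step 1.* Form a random set $R$ of ports. Independently for each node $v$, it contains only $v^+$ with probability $p/r$, only $v^-$ with probability $p/r$, and neither port otherwise. For an edge $e$ between $u$ and $v$, let $R^e$ be $R$ without the ports of $u$ and $v$. Define

- $\pi_{\mathcal H}(e)$, the probability that $e$ has no bypass in $\mathcal H$ through $R^e$;
- $\Phi(\mathcal H)$, the expected number of components of the subgraph induced by $R$ in the port graph of $\mathcal H$.

Start from the empty graph, for which $\Phi=2np/r$. While some edge $e$ of $\mathcal G$ has $\pi_{\mathcal H}(e)>1/2$, add it to $\mathcal H$.

Consider one addition. The event that both ports of $e$ lie in $R$ has probability $(p/r)^2$ and is independent of $R^e$. On this event, $R$ consists of $R^e$ and these two ports, so $e$ merges two components exactly when it has no bypass through $R^e$. Thus $\Phi$ falls by more than $p^2/(2r^2)$. Since $\Phi\ge0$, at most $4nr/p$ edges are added. At the end, $\pi_{\mathcal H}(e)\le1/2$ for every edge $e$ of $\mathcal G$.

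*Step 2.* Draw $C$, and independently assign each node to at most one of $r$ layers. A node in $C$ enters each layer with probability $p/(r\theta)$, and a node outside $C$ enters each layer with probability $p/(r(1-\theta))$. This is possible because $p\le\min(\theta,1-\theta)$. Let $R_\ell\subseteq R(C)$ consist of the open ports of the nodes in layer $\ell$. Each $R_\ell$ is distributed as $R$.

The indicators $\mathbf 1(\alpha\in R_\ell)$, over all ports $\alpha$ and layers $\ell$, satisfy Fact 1 with one family for each node. For a fixed edge $e$, the indicator that $e$ has no bypass through $R_\ell$ is a nonincreasing function of the variables of layer $\ell$, with mean at most $1/2$. Hence $e$ has no bypass through $R(C)$ with probability at most $2^{-r}$. A union bound over the edges and Lemma 1 prove the first claim.

For the second claim, take $p=\theta=1/2$. Each conditioning set occurs in at most $\binom n2$ tests, so the number of disagreements is at most $3\binom n2^22^{n-r}\le6n^22^{-r}N$. □

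**Proof of Proposition 2.** Split $V$ into two halves. Consider the graphs in which each node of the first half has bidirected edges to exactly $d$ nodes of the second, and there are no other edges. With $\lambda=n/(2d)\ge2$, there are $\binom{n/2}{d}^{n/2}\ge\lambda^{nd/2}$ such graphs.

Take two of them and an edge $a\leftrightarrow b$ present only in the first, with $a$ in the first half. They disagree on $(a,b\mid C)$ whenever $C$ avoids the $d$ neighbors of $a$ in the second graph. This gives $2^{n-2-d}$ disagreements. Any DMG therefore has fewer than $2^{n-3-d}$ disagreements with at most one member of the family.

We use the bound

$$\sum_{j\le m}\binom Ej\le(\mathrm eE/m)^m\qquad(0<m\le E).\tag{EC.2}$$

It shows that at most $(200\lambda)^{nd/20}$ DMGs have at most $nd/20$ edges. This is less than $\lambda^{nd/2}$, because $\lambda^9>200$. So some member has at least $2^{n-3-d}\ge2^{-d}N/n^2$ disagreements with each of them. □

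**Proof of Theorem 1.** For $1\le r\le n$ we have

$$|\mathcal S_r|\le(2n/r)^{8nr}.\tag{EC.3}$$

This follows from (EC.2) if $8nr\le3\binom n2$, and from $|\mathcal S_r|\le2^{8nr}$ otherwise. Likewise, $|\mathcal S_r|\le(2n)^{8nr}$ for every $r$. Condition (b) of Lemma EC.1 can be checked by graph search, so one evaluation of $L$ takes time $2^nn^{O(1)}$. The sets $\mathcal S_r$ are nested and there are at most $n$ rounds. The time through round $r$ is therefore at most $|\mathcal S_r|2^nn^{O(1)}$.

*(i)* At termination, either the loss is zero or $\mathcal S_r$ contains all $2^{3\binom n2}$ DMGs. Both cases give $L(\mathcal G^*)=L^*$ within time $2^{O(n^2)}$. Under Assumption 1 we have $L^*=0$, and positivity of the weights gives $\mathcal G^*\sim\mathcal G_T$.

*(ii)* Apply Proposition 1 to a minimizer of $L$. The resulting subgraph lies in $\mathcal S_r$ and has loss at most $L^*+\Delta_r$. The gap $2^{-t}W$ is thus reached by round $r=\lceil t+\log(6n^2)\rceil$, or by earlier termination. Here $t\le r=O(t)$. If $r\le n$, the time bound follows from (EC.3). Otherwise $t=\Omega(n)$, and it follows from (i).

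*(iii)* For $r=\lceil\log(12n^2/(\delta\eta))\rceil$ we have $\Delta_r\le\delta L^*/2$. The reported bound $b=L(\mathcal G_r)-\Delta_r$ then satisfies $L^*/2\le b\le L^*$. Hence $L(\mathcal G_r)\le(1+\delta)b$, and this inequality is the certificate. Earlier termination certifies exact optimality. The time bound follows from $|\mathcal S_r|\le(2n)^{8nr}$.

*(iv)* Sample $q=\lceil8\varepsilon^{-2}\ln(2^{n+1}|\mathcal S_r|)\rceil$ tests with replacement, which is of the stated order. For a fixed graph, the violated weight of a sampled test, divided by $\omega_{\max}$, lies in $[0,1]$ and has mean $L(\mathcal G)/W$. By Hoeffding's inequality and a union bound, the sample means of all graphs in $\mathcal S_r$ are accurate to within $\varepsilon/4$, except with probability $2|\mathcal S_r|\exp(-q\varepsilon^2/8)\le2^{-n}$. The sample minimizer then has loss at most $L^*+\Delta_r+\varepsilon W/2\le L^*+\varepsilon W$. □

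## EC.4. Proof of Theorem 2

We encode a coloring problem in some of the labels, and then choose the other labels so that no graph can profit from them.

Let $\Gamma$ have $M$ vertices and maximum degree 4, with $M$ large. Take the smallest $n$ for which $M\le nd/20$, where $d=\lfloor t(n)/100\rfloor$. Regularity gives $nt=O(M)$ with an absolute constant, and $n=o(M)$.

*Step 1: Construction.* Greedily 5-color $\Gamma$, and split the classes into at most $M/d^2+5$ independent *groups* of size at most $d^2$. For each group create nodes $a_j$, $w_j$, and $b_{j,c}$, for $1\le j\le d$ and $c\in\{1,2,3\}$. The set $V_0$ of all these nodes has size $n_0\le5M/d+25d\le n/2$. Assign the vertices $u$ of each group to distinct pairs $(j,k)$, and write $a(u)=a_j$, $w(u)=w_k$, and $b_c(u)=b_{k,c}$.

Define an undirected graph $K$ on $V_0$. Its *fixed* edges are the edges $w_kb_{k,c}$ within each group, together with one balanced binary tree on the $w$-nodes of all groups. Its *optional* edges are the edges $a(u)b_c(u)$, which are distinct for distinct $(u,c)$. There are two kinds of *gadgets*:

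- For each vertex $u$, the set $\{a(u),b_1(u),b_2(u),b_3(u),w(u)\}$, with terminals $a(u)$ and $w(u)$.
- For each edge $uv$ and color $c$, the nodes of the path $a(u),b_c(u),w(u),\dots,w(v),b_c(v),a(v)$ through the tree, with terminals $a(u)$ and $a(v)$. This path is induced in $K$, because $u$ and $v$ lie in different groups.

There are at most $7M\le n^2$ gadgets. Let $\overline U$ denote a set $U$ together with its neighbors in $K$. A gadget has $a$- and $b$-nodes from at most two groups. It also has at most $2\log n+1$ tree nodes, each of degree at most 6. Hence every gadget satisfies
$$|\overline U|\le s:=8d+14\log n+7.$$

Prescribe labels for the following tests $(i,j\mid C)$ on $V_0$.

- **(P1)** Independent, if $i$ has no neighbor in $C\cup\{j\}$, or $j$ has none in $C\cup\{i\}$.
- **(P2)** Dependent, if $ij$ is a fixed edge.
- **(P3)** If $i,j$ are the terminals of a gadget $U$ and $C\cap\overline U=U\setminus\{i,j\}$: dependent for a vertex gadget, and independent for an edge gadget.

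These rules do not conflict. A test labeled dependent never meets the condition of (P1), and its endpoints are never both $a$-nodes.

*Step 2: If $\Gamma$ is 3-colorable, some DMG satisfies all prescribed tests.* Given a proper coloring $\chi$, take the fixed edges and the edges $a(u)b_{\chi(u)}(u)$, all bidirected. In this graph, a path is d-connecting exactly when its interior lies in $C$. Thus (P1) and (P2) hold. In (P3), a connecting path cannot leave $U$. Each vertex gadget contains one, while each edge gadget lacks an optional edge.

*Step 3: If $\Gamma$ is not 3-colorable, every positive definite $\Sigma$ on $V_0$ violates at least $2^{n_0-s}/n^2$ prescribed tests.* Here $\Sigma$ answers "independent" when $\Sigma_{ij\cdot C}=0$.

Suppose it violates fewer, and choose $B\subseteq V_0$ uniformly. A given conditioning set agrees with $B$ outside $\overline U$, for a given gadget $U$, with probability at most $2^{s-n_0}$. By a union bound, we can fix $B$ so that $\Sigma$ satisfies every prescribed test whose conditioning set agrees with $B$ outside $\overline U$ for some gadget $U$.

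Write $D(U)=B\setminus\overline U$ for any set $U$. Call an optional edge $e=\{a,b\}$ *active* if $\Sigma_{ab\cdot D(e)}\ne0$. If $U\supseteq e$ is a gadget, then $D(U)\subseteq D(e)$, and (P1) gives $\Sigma_{av\cdot D(U)}=0$ for all $v\in D(e)\setminus D(U)$. By (EC.1), $\Sigma_{ab\cdot D(U)}=\Sigma_{ab\cdot D(e)}$.

Now consider the off-diagonal entries of $\Theta=\Sigma_{UU\cdot D(U)}$ for a gadget $U$. They vanish on nonedges of $K$ by (P1), and are nonzero on fixed edges by (P2). On an optional edge, the entry is nonzero exactly when the edge is active.

If a vertex gadget had no active edge, the row of $a(u)$ in $\Theta$ would vanish off the diagonal. By (EC.1), this would violate (P3).

For an edge gadget, $\Theta$ is tridiagonal. The corner entry of $\Theta^{-1}$ equals, up to sign, the product of the superdiagonal entries of $\Theta$ divided by $\det\Theta$. Rule (P3) says that this entry is zero, so one of the two optional edges is inactive.

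Giving each $u$ a color $c$ for which $a(u)b_c(u)$ is active therefore colors $\Gamma$ properly, a contradiction.

*Step 4: Completing the labels.* Add a set $Z$ of $n-n_0\ge n_0$ nodes. Label every test with an endpoint in $Z$ independent. For $i,j\in V_0$, the test $(i,j\mid C)$ *inherits* the label of $(i,j\mid C\cap V_0)$ if that label is prescribed. Otherwise the test is *free*, and we label it dependent exactly when $|C\cap Z|$ is odd. Let $F$ be the number of free tests.

If $\Gamma$ is 3-colorable, the graph of Step 2 with $Z$ isolated has loss $F/2$.

Now take any DMG $\mathcal G$, with $\Sigma$ as in Fact 2. Suppose it violates $J$ tests with one endpoint in $V_0$ and one in $Z$. Some $z\in Z$ is an endpoint of at most $J/n_0$ of them. Arrange the free tests in pairs $(i,j\mid C)$ and $(i,j\mid C\cup\{z\})$ with $z\notin C$. The two tests of a pair have opposite labels.

If $\mathcal G$ satisfies both, then (EC.1) gives $\Sigma_{iz\cdot C}\ne0$, so $(i,z\mid C)$ is violated. Each such test arises from at most $n_0$ pairs. Thus at least $F/2-J$ free tests are violated. Adding the $J$ violations above,

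$$L(\mathcal G)\ge F/2+\#\{\text{violated inherited tests}\}.$$

If $\Gamma$ is not 3-colorable, apply Step 3 to $\Sigma_{V_0V_0\cdot S}$ for each $S\subseteq Z$. The last term is then at least
$$2^{n-s}/n^2\ge2^{-s-4\log n}N>2^{-t}N,$$
because $s+4\log n\le0.44t+7<t$.

*Step 5: Conclusion.* A graph of loss at most $L^*+2^{-t}N$ has loss at most $F/2+2^{-t}N$ if and only if $\Gamma$ is 3-colorable. Writing the labels and evaluating this loss take time $2^{O(n)}=2^{o(M)}$. An algorithm running in time $O(2^{\gamma nt})$ would therefore decide 3-colorability in time $2^{O(\gamma M)+o(M)}$. For small $\gamma$ this contradicts Fact 3. Taking $t(n)=n$ gives the statement about exact minimization. □

## EC.5. Proof of Theorem 3

The vertices of a Cartesian product $\Gamma_1\square\Gamma_2$ are *cells* $(u,m)$, with *row* $u\in\Gamma_1$ and *column* $m\in\Gamma_2$. Two cells are adjacent if they agree in one coordinate and are adjacent in the other. We first pack a coloring instance into a product with few rows and columns.

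**Lemma EC.2.** *Given a graph $\Gamma$ with $M\ge2$ vertices and maximum degree 4, one can construct in polynomial time graphs $\Gamma_1,\Gamma_2$ with $O(\sqrt{M\log M})$ vertices and a set $T$ of cells, such that the subgraph of $\Gamma_1\square\Gamma_2$ induced by $T$ is 3-colorable if and only if $\Gamma$ is.*

*Proof. Step 1: Routing.* Let $k\ge4$ be the smallest even integer with $2^k\ge4M$. Give each vertex of $\Gamma$ its own four *input words* in $\{0,1\}^k$, differing only in the last two bits. Give each edge its own two *output words*, differing only in the last bit. Choose a permutation of $\{0,1\}^k$ that, for every edge $uv$, sends an input word of $u$ and an input word of $v$ to the output words of $uv$. Factor it as in Fact 4.

Follow any word through the factors. Let $(a_0,b_0)$ be its two halves. Let the *record* $(a_\ell,b_\ell)$ be the two halves after factor $\ell$, each rotated cyclically to the left by $j_\ell-1$ places. The final record is unrotated. Passing from one record to the next rotates both halves by at most one place, and then may flip the first bit of one half. The rotation and the choice of half depend only on $\ell$.

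*Step 2: Disjoint paths.* Put $q=2\lceil\sqrt k\rceil$. Define graphs $\Lambda_1$ on $\mathbb Z_q\times\{0,1\}^{k/2}$ and $\Lambda_2$ on $\mathbb Z_{q+2}\times\{0,1\}^{k/2}$. In both, join $(i,a)$ to $(i+1,a')$ if $a'$ arises from $a$ by a rotation of at most one place and an optional flip of the first bit. Also join $(i,a)$ to $(i,a')$ if $a\ne a'$ differ only in the last two bits. These graphs have bounded degree and $O(\sqrt{M\log M})$ vertices.

Each word traces a path in $\Lambda_1\square\Lambda_2$ through the cells $((\ell,a_\ell),(\ell,b_\ell))$ for $0\le\ell<2k$, with intermediate cells $((\ell,a_\ell),(\ell-1,b_{\ell-1}))$.

These paths are vertex-disjoint. The parities of the two residues of a cell show whether it is intermediate. The residues then determine $\ell$, because $\operatorname{lcm}(q,q+2)\ge2k$. An intermediate cell determines record $\ell$ or record $\ell-1$, because one half is only rotated in that step. Finally, a record and its index determine the starting word.

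Mark as *equal* the edges of these paths, and the edges among the four starting cells of each vertex of $\Gamma$. Mark as *unequal* the edge between the two final cells of each edge of $\Gamma$. The cells can be given three colors respecting the marks if and only if $\Gamma$ is 3-colorable.

*Step 3: Enforcing the marks.* Obtain $\Gamma_i$ from $\Lambda_i$ by replacing every edge $\alpha\beta$ with two gadgets. The equality gadget consists of two adjacent new vertices, both adjacent to $\alpha$ and $\beta$. The inequality gadget is an equality gadget from $\alpha$ to a new vertex $\alpha'$, together with the edge $\alpha'\beta$. Colors on $\alpha,\beta$ extend to a proper 3-coloring of the first gadget exactly when they are equal, and of the second exactly when they differ. The number of vertices grows by a constant factor.

Let $T$ contain all cells of $\Lambda_1\square\Lambda_2$. For each marked edge, add the new vertices of the gadget matching its mark, paired with the coordinate that is constant along that edge. Original vertices are pairwise nonadjacent in $\Gamma_i$, so cells added for different marked edges are nonadjacent. Thus $T$ induces one gadget for each marked edge and no other edges. □

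**Proof of Theorem 3.** We construct labels on $O(|\Gamma_1|+|\Gamma_2|)$ nodes that some DMG satisfies if and only if $T$ is 3-colorable.

*Step 1: Labels.* The node set consists of $x$, $y$, and the following disjoint *blocks*:

- a *data block* of five nodes for each row and each column, named after that row or column;
- two *probes* $P^x_{v,c}$ and $P^y_{v,c}$, of two nodes each, for each data block $v$ and color $c\in\{1,2,3\}$;
- two *switches* $Q^x$ and $Q^y$, of two nodes each.

A pair of blocks is *masked* if it consists of

- two nonadjacent rows or two nonadjacent columns,
- a probe of a row and a probe of a column with the same color, or
- a probe and a switch.

A *trigger* is a masked pair, a triple $\{v,P^x_{v,c},P^y_{v,c}\}$, or a quadruple $\{u,m,Q^x,Q^y\}$ with $(u,m)\in T$. No trigger contains another.

Label $(x,y\mid\bigcup A)$ independent for every set $A$ of blocks that contains no trigger, including $A=\emptyset$. Label all other tests dependent.

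*Step 2: Links.* Call a DMG *standard* if no directed edge leaves a block, and $x,y$ are nonadjacent with no common neighbor. In a standard graph, call a block node an *$x$-node* if it is adjacent to $x$, a *$y$-node* if it is adjacent to $y$, and a *socket* otherwise. A *link* is a bidirected path from an $x$-node to a $y$-node whose interior nodes are sockets. We claim that

$$x,y\text{ are d-connected given }\textstyle\bigcup A\iff\bigcup A\text{ contains a link}.\tag{EC.4}$$

Indeed, $\{x,y\}\cup\bigcup A$ is closed under taking ancestors. The interior of a d-connecting path thus lies in $\bigcup A$ and consists of colliders. It is a bidirected path from an $x$-node to a $y$-node, and so contains a link. Conversely, every edge between $\{x,y\}$ and a block has an arrowhead at the block, so a link extends to a d-connecting path.

*Step 3: A coloring gives a graph.* Fix a proper 3-coloring of $T$. Name two nodes of each block $v$ as $x_v$ and $y_v$, and name the other nodes of a data block $h_{v,1},h_{v,2},h_{v,3}$. Include all directed edges within each block, and the edges $x\to x_v$ and $y\to y_v$. Add bidirected edges joining

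- $x_u$ to $x_v$, for all distinct blocks $u,v$;
- $x_u$ to $y_v$, whenever $\{u,v\}$ is masked;
- $h_{v,c}$ to the $x$-node of $P^x_{v,c}$ and to the $y$-node of $P^y_{v,c}$;
- every row socket to the $x$-node of $Q^x$, and every column socket to the $y$-node of $Q^y$;
- $h_{u,c}$ to $h_{m,c}$, whenever $(u,m)\in T$ has color $c$.

This graph is standard. Nodes of the same block are adjacent. For $i\in u$ and $j\in v$ in distinct blocks, consider the walks
$$i\to x_u\leftrightarrow x_v\leftarrow j,\qquad x\to x_v\leftarrow j,\qquad y\to y_v\leftarrow j,$$
omitting any step from a node to itself. They satisfy Lemma EC.1(c) for every $C$. If $C$ meets a block $v$ but omits some $w\in v$, then $x\to x_v\leftarrow w\to y_v\leftarrow y$ also satisfies it, with the same convention. Only the tests $(x,y\mid\bigcup A)$ remain.

Every trigger contains a link by construction. Conversely, suppose $A$ has no masked pair and $\bigcup A$ contains a link. This link has at least one socket. It cannot have three, since three consecutive sockets would give two cells of the same color in one row or column. These cells would be adjacent, because $A$ has no masked pair.

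If the link has one socket, its ends lie in the two probes of that socket, since no socket is joined to both switches and a probe with a switch is masked. If it has two sockets $h_{u,c},h_{m,c}$, the masks force its ends to lie in the two switches. In either case $A$ contains a trigger. By (EC.4), the graph satisfies every label.

*Step 4: Every graph satisfying the labels is standard.* Let $C$ be empty or a single block, so that $x,y$ are d-separated given $C$. Suppose a node $w\notin C\cup\{x,y\}$ is an ancestor of $C\cup\{x,y\}$. The set $C\cup\{w\}$ is not a union of blocks, so some walk from $x$ to $y$ satisfies Lemma EC.1(b) for it. The same walk satisfies (c) for $C$, a contradiction.

Hence no directed edge leaves a block. The nodes $x,y$ are nonadjacent because they can be separated. A common neighbor would be a collider connecting them given its block, which the labels exclude.

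For any node $w$ of a block $v$, the test $(x,w\mid\emptyset)$ is dependent. A connecting path lies in $v\cup\{x,y\}$, so $v$ contains an $x$-node. Likewise it contains a $y$-node. Data blocks therefore have at most three sockets, and the other blocks have none.

*Step 5: Such a graph gives a coloring.* By (EC.4), a union of blocks contains a link if and only if those blocks include a trigger. A link inside a trigger must meet all of its blocks, because no trigger contains another.

A link in $\{v,P^x_{v,c},P^y_{v,c}\}$ thus has its ends in the two probes, and its interior is a nonempty path of sockets of $v$. For different colors these paths are disjoint. Otherwise $v$ and two of its probes of different colors would contain a link but no trigger.

Since $v$ has at most three sockets, each path is a single socket $h_{v,c}$, and $v$ has no other sockets. Each $h_{v,c}$ has a bidirected edge to an $x$-node in one of its two probes, and to a $y$-node in the other.

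Let $(u,m)\in T$. A link in $\{u,m,Q^x,Q^y\}$ has its ends in the switches and uses sockets of both $u$ and $m$. It therefore contains an edge $h_{u,c}\leftrightarrow h_{m,c'}$. Adding a suitable probe at each end of this edge produces a link. If $c\ne c'$, the four blocks involved would contain no trigger. Hence $c=c'$, and we give $(u,m)$ this color.

Suppose adjacent cells $(u,m)$ and $(u,m')$ both receive color $c$. The path $h_{m,c}\leftrightarrow h_{u,c}\leftrightarrow h_{m',c}$ extends to a link using one probe of $m$ and one probe of $m'$. These five blocks contain no trigger, a contradiction. The argument for cells sharing a column is symmetric. The coloring is therefore proper.

*Step 6: Conclusion.* Given $\Gamma$, apply Lemma EC.2 and Step 1. Then $n=O(\sqrt{M\log M})$, so $n^2/\log n=O(M)$ and $2^{O(n)}=2^{o(M)}$. Run the supposed algorithm up to its time bound, and accept if it returns a DMG satisfying every label.

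If $\Gamma$ is 3-colorable, Assumption 1 holds by Step 3, so we accept. If it is not, Steps 4 and 5 show that no such DMG exists. This decides 3-colorability in time $2^{O(\gamma M)+o(M)}$, which contradicts Fact 3 for small $\gamma$. □
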